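# Estimating All Rare Probabilities at Once: Exact Limits under Power-Law Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohannessian and Dahleh (2012) showed that, under regular variation with index $\alpha\in(0,1)$, absolute discounting estimates the total probability of the symbols seen $r$ times with vanishing relative error, for each fixed $r$. We determine how far this can be pushed when the error is maximized over all $r$. Under regular variation alone, the maximal error still tends to zero almost surely, but no estimator can guarantee any rate. For power laws that satisfy a second-order bound, we find the best rate that can be guaranteed in probability, together with its exact constant. Absolute discounting attains both without tuning. The lower bounds hold at a single distribution, even for estimators that know it up to the labeling of the symbols. For Zipf laws, and almost surely for Pitman-Yor frequencies, the optimal error is an explicit multiple of $(n^{-\alpha}\log^{2+\alpha}n)^{1/(2+2\alpha)}$. On these distributions, every rule that chooses between the Good-Turing and empirical estimates is worse by a power of $n$.

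**Keywords:** Rare events, probability estimation, absolute discounting, regular variation, lower bounds

## 1. Introduction

A smoothed language model assigns probabilities to the words seen once, to those seen a hundred times, and to those seen a million times, and all of these numbers are used together. A guarantee for each fixed count says nothing about the worst of them. How accurate can they all be at once?

Let $X_1,\dots,X_n$ be independent samples from a distribution $\mathbb P=(p_1,p_2,\dots)$. Write $B_{n,r}$ for the set of symbols seen exactly $r$ times, which we call *level* $r$. Let $K_{n,r}=|B_{n,r}|$ and $K_n=\sum_{r\ge1}K_{n,r}$. The quantities to be estimated are the rare probabilities $M_{n,r}=\mathbb P(B_{n,r})$. The estimator of Good (1953) is $G_{n,r}=(r+1)K_{n,r+1}/n$. Ohannessian and Dahleh (2012) proposed

$$D_{n,r}=(r-\hat\alpha)\frac{K_{n,r}}n\quad(r\ge1),\qquad D_{n,0}=\hat\alpha\frac{K_n}n,\qquad \hat\alpha=\frac{K_{n,1}}{K_n},\tag{1}$$

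which has the absolute discounting form used by Kneser and Ney (1995). They proved that if $\mathbb P$ is regularly varying with index $\alpha\in(0,1)$, then $G_{n,r}/M_{n,r}$ and $D_{n,r}/M_{n,r}$ both tend to one almost surely, for each fixed $r$ (their Propositions 8 and 9). Their simulations favored $D$, but their theorems do not separate the two estimators.

Later work on relative error has concentrated on one level at a time. Ben-Hamou et al. (2017) and Grabchak and Zhang (2017) give concentration and limit theorems for Good-Turing. Mossel and Ohannessian (2019) show that some assumption on $\mathbb P$ is needed. Ayed et al. (2018) show that $n^{-\alpha/2}$ is the best rate for $M_{n,0}$, up to a slowly varying factor.

Work that treats all levels together has used additive or averaged losses. Drukh and Mansour (2005) combine the Good-Turing and empirical estimates to control the additive error at every level. Acharya et al. (2013) study the $\ell_1$ and Kullback-Leibler (KL) losses. Orlitsky and Suresh (2015) compete in KL loss with an oracle that knows $\mathbb P$ up to labeling. Han et al. (2025) attain the optimal regret against this oracle up to logarithmic factors, and show that switching from Good-Turing to empirical estimates does not. The closest work is that of Falahatgar et al. (2017), who prove adaptive and competitive KL guarantees for absolute discounting on power laws. An averaged loss hardly notices a few badly estimated levels, and these results do not determine the error at the worst one.

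We study the largest relative error over all levels. We first show that $D$ is consistent in this stronger sense under the original hypothesis, and that this hypothesis permits no rate. We then impose a second-order bound on a power law, and prove upper and lower bounds that match in the leading constant. In particular, for a Zipf law, knowing all the probabilities up to labeling does not allow one to improve on (1) by any constant factor.

The paper is organized as follows. Section 2 treats regular variation alone. Section 3 defines the second-order classes, and Section 4 gives the matching bounds. Section 5 applies them, and Section 6 is a summary. Appendix A collects the tools, and Appendix B contains the full proofs.

**Notation.** We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. The letters $a$ and $A$ denote small and large positive constants. They may change from line to line and depend on $\mathbb P$ and other fixed parameters, but never on $n$ or $r$. The standard normal density is $\varphi$, and $T(h)=2\int_h^\infty\varphi$.

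## 2. Regular Variation Gives Uniform Consistency, but No Rate

**Definition 1 (Uniform relative error)** *For an estimator $\hat M=(\hat M_{n,r})_{r\ge0}$, let*

$$L_n(\hat M)=\max_{r\ge0:\ M_{n,r}>0}\left|\frac{\hat M_{n,r}}{M_{n,r}}-1\right|.$$

This also bounds the relative error on every union of levels, however the union is chosen. Good-Turing always has $L_n(G)\ge1$, because it gives zero mass to the highest occupied level.

Our lower bounds hold in the following sense. For a permutation $\sigma$ that moves finitely many symbols, let $\mathbb P_\sigma$ be the law of $\sigma(X_1)$.

**Definition 2 (Unavoidable error)** *A sequence $\delta_n$ is* unavoidable *for $\mathbb P$ if*

$$\inf_{\hat M}\ \sup_\sigma\ \mathbb P_\sigma\{L_n(\hat M)\ge\delta_n\}\to1 .$$

*The infimum is over all estimators, which may be randomized and may depend on $\mathbb P$, but not on $\sigma$.*

For an estimator that ignores labels, the supremum is superfluous and the bound holds at $\mathbb P$ itself.

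Let $\nu(x)=\#\{j:p_j\ge x\}$. The distribution is *regularly varying with index $\alpha$* if $\nu(x)\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, with $\ell$ slowly varying; see Gnedin et al. (2007).

**Theorem 3** *If $\mathbb P$ is regularly varying with index $\alpha\in(0,1)$, then $L_n(D)\to0$ almost surely.*

At each fixed level, Good-Turing has relative error $n^{-\alpha/2+o(1)}$ under this hypothesis. No such guarantee is possible for all levels together.

**Theorem 4** *Let $\alpha\in(0,1)$, $c>0$ and $\delta_n\to0$. There is a distribution with $\nu(x)\sim cx^{-\alpha}$ for which $\delta_n$ is unavoidable along a subsequence of sample sizes.*

## 3. Power Laws with a Second-Order Bound

To obtain rates we must quantify the approach to a power law, as Hall and Welsh (1984) do in extreme value theory. For $0<x\le1$, put

$$w(x)=\begin{cases}x^\beta,&0<\beta<\alpha/2\quad(\text{the rough case}),\\ \sqrt{x^\alpha\log(e/x)},&\beta=\alpha/2\quad(\text{the smooth case}).\end{cases}$$

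**Definition 5 (Second-order classes)** *Let $\alpha\in(0,1)$, $c>0$ and $0<\beta\le\alpha/2$. Let $b>0$ in the rough case and $b\ge0$ in the smooth case. The class $\mathcal P(\alpha,c,\beta,b)$ consists of the distributions with*

$$\nu(x)=cx^{-\alpha}(1+\zeta(x)),\qquad\limsup_{x\downarrow0}|\zeta(x)|/w(x)\le b.$$

The modulus in the smooth case is the one used by Favaro and Naulet (2023) for the unseen species problem. The optimal error will turn out to be

$$\rho_n=\sqrt{\frac{2\kappa\Lambda}{R}},\qquad\Lambda=\frac{\alpha}{1+2\beta}\log n,\tag{2}$$

where the critical level $R=R_n$ and the constant $\kappa$ are as follows.

- *Rough case:*
$$R=\left(\frac{2\alpha(\alpha-2\beta)}{b^2}\,n^{2\beta}\Lambda\right)^{1/(1+2\beta)},\qquad\kappa=1.$$
Thus $\rho_n\asymp(\log n/n)^{\beta/(1+2\beta)}$.

- *Smooth case:*
$$R=\left(\frac{\alpha cn^\alpha}{\Lambda}\right)^{1/(1+\alpha)},\qquad\kappa=\max_{v>0}\frac{1-g(v)}v,\qquad g(v)=\frac{T\big(b\sqrt c\,v^{(1+\alpha)/2}/\alpha\big)}{v^{1+\alpha}}.$$
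Thus $\rho_n\asymp(n^{-\alpha}\log^{2+\alpha}n)^{1/(2+2\alpha)}$. The maximum is positive and attained, since $g$ decreases continuously from $\infty$ to $0$.

## 4. Exact Limits for the Uniform Relative Error

### 4.1. What Absolute Discounting Achieves

**Theorem 6** *For every $\mathbb P\in\mathcal P(\alpha,c,\beta,b)$ and every $\epsilon>0$,*

$$\mathbb P\{L_n(D)\le(1+\epsilon)\rho_n\}\to1.$$

**Proof sketch** Low levels are crowded, so the errors of individual symbols average out. At high levels each symbol is accurately estimated by its own count. The worst errors occur in between, at levels $r\approx vR$ that happen to hold a single symbol.

About $e^\Lambda$ symbols have counts of this order. Each deviates by $z$ standard deviations with probability about $e^{-z^2/2}$, and is then alone at its level with probability about $e^{-\mathbf E[K_{n,r}]}$. The largest squared relative error there is thus about $2(\Lambda-\mathbf E[K_{n,r}])/r$.

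In the smooth case, the class forces $\mathbf E[K_{n,r}]\ge(g(v)-o(1))\Lambda$. In the rough case, it forces $\mathbf E[K_{n,r}]/\Lambda\to\infty$ for $v<1$. Maximizing over $v$ gives (2). ■

### 4.2. What No Estimator Can Achieve

**Theorem 7**

*(i) Every class $\mathcal P(\alpha,c,\beta,b)$ contains a distribution for which $(1-\epsilon)\rho_n$ is unavoidable for every $\epsilon>0$.*

*(ii) In the smooth case with $b=0$, every member of the class has this property.*

*(iii) In the smooth case with any $b$, for every member of the class there is an $a>0$ such that $a\rho_n$ is unavoidable.*

**Proof sketch** The estimator must guess whether the lone occupant of a level has an expected count far above or far below that level. The other counts might reveal the answer, since they show which symbol is missing from its usual place.

To rule this out, we sort the nearby symbols by probability and shift all those between the two candidates by one position. This exchanges the two explanations without changing the observed multiset of counts. If neighboring probabilities are close, it costs only a factor $n^{o(1)}$. Polynomially many such ambiguities arise, so the estimator gets one of them wrong.

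For (i), we open gaps in a power law that are as wide as the class allows. We leave a few symbols inside each gap, so that the shift can cross it. ■

The use of many independent windows follows the lower bounds for sup-norm estimation of Korostelev (1993). A related matching of nearby parameters appears in the compound decision work of Greenshtein and Ritov (2009).

## 5. Consequences for Probability Estimation

### 5.1. Zipf and Pitman-Yor Frequencies

**Corollary 8** *Let $\alpha\in(0,1)$ and $c>0$, and suppose that $\nu(x)=cx^{-\alpha}+o\big(\sqrt{x^{-\alpha}\log(1/x)}\big)$. Put*

$$\rho_n^2=\frac{2\alpha\log n}{2+\alpha}\left(\frac{\log n}{(1+\alpha)(2+\alpha)\,c\,n^\alpha}\right)^{1/(1+\alpha)}.$$

*Then $L_n(D)/\rho_n\to1$ in probability, and $(1-\epsilon)\rho_n$ is unavoidable for every $\epsilon>0$.*

*The hypothesis holds for $p_j\propto j^{-1/\alpha}$. It also holds, with a random $c$, for almost every draw from the Poisson-Dirichlet law $\mathrm{PD}(\alpha,\theta)$, $\theta>-\alpha$.*

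### 5.2. Switching Is Not a Substitute for Discounting

A common repair of Good-Turing is to use the empirical estimate at the higher levels. This loses a power of $n$, wherever one switches.

**Proposition 9** *Let $\mathbb P\in\mathcal P(\alpha,c,\alpha/2,b)$. Suppose that $\hat M_{n,r}\in\{G_{n,r},\,rK_{n,r}/n\}$ for each $r$, where the choice may depend on both the sample and $\mathbb P$. Then for every $\eta_n\to0$,*

$$\mathbb P\{L_n(\hat M)\ge\eta_n\,n^{-\alpha/(3+\alpha)}\}\to1.$$

Absolute discounting has the exponent $\alpha/(2+2\alpha)$, which is larger than $\alpha/(3+\alpha)$ for every $\alpha\in(0,1)$.

## 6. Summary

The consistency theorem of Ohannessian and Dahleh for absolute discounting extends to all levels simultaneously. Under their hypothesis, no estimator can add a rate to this statement. On the second-order classes of Definition 5, their estimator attains the optimal rate and constant without knowing any of the four parameters. For Zipf and Pitman-Yor frequencies, it is optimal at the individual distribution.

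Our constants concern convergence in probability. We have not determined almost sure constants, or rates in the presence of a slowly varying factor that does not converge to a positive constant.

## Appendix A. Preliminaries

### A.1. Poissonization

We call $\lambda_j=np_j$ the *mean* of symbol $j$. In the *Poisson model*, denoted by $\tilde{\mathbb P}$, the counts are independent Poisson variables with these means. Put

$$f_r(\lambda)=\frac{e^{-\lambda}\lambda^r}{r!},\qquad\Phi_r(n')=\sum_jf_r(n'p_j),\qquad\Phi_r=\Phi_r(n).$$

For $r\ge1$, the function $f_r$ is unimodal with mode $r$, and $f_r(\lambda)\le\min(1,\lambda/r)$. In particular $\Phi_r(n')\le n'$. With $\psi(u)=u-\log(1+u)$,

$$f_r(r(1+u))=f_r(r)e^{-r\psi(u)},\qquad\frac1{e\sqrt r}\le f_r(r)\sim\frac1{\sqrt{2\pi r}}.\tag{3}$$

If $r$ is at least a fixed positive power of $n$, it follows that, uniformly,

$$f_r(\lambda)\sim\frac1{\sqrt r}\,\varphi\Big(\frac{\lambda-r}{\sqrt r}\Big)\ \text{ for }|\lambda-r|\le2\sqrt r\log n,\qquad\sum_{j:\,|\lambda_j-r|\ge\frac12\sqrt r\log n}f_r(\lambda_j)\le ne^{-a\log^2n}.\tag{4}$$

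The second bound uses $f_r(\lambda)\le\lambda f_{r-1}(\lambda)$ and $\sum_j\lambda_j=n$.

**Lemma 10**

*(i) Every event $E$ determined by the counts satisfies $\mathbb P(E)\le e\sqrt n\,\tilde{\mathbb P}(E)$.*

*(ii) For a set $S$ of symbols, the laws of the counts on $S$ in the two models are within $\mathbb P(S)$ in total variation.*

*(iii) The two models can be coupled so that the sets $B_{n,r}$, $0\le r\le n^{2/3}$, agree except with probability $\int_0^{n^{-1/4}}\nu(x)\,dx+o(1)$. The $o(1)$ is uniform in $\mathbb P$, and the integral tends to zero.*

**Proof** For (i), condition the Poisson total to equal $n$ and use (3).

For (ii), the conditional laws given the total count on $S$ agree. The totals are $\mathrm{Bin}(n,s)$ and $\mathrm{Poi}(ns)$ with $s=\mathbb P(S)$, and these are within $s$ in total variation (Barbour and Hall, 1984).

For (iii), apply (ii) to $S=\{j:p_j\le n^{-1/4}\}$, noting that $\int_0^x\nu=\sum_j\min(p_j,x)$. At most $n^{1/4}$ symbols remain. By Chernoff's bound, in either model their counts all exceed $n^{2/3}$ with probability $1-o(1)$. ■

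### A.2. An Exponential Moment Bound for Sparse Levels

The next bound retains the factor $e^{-\Phi_r}$ that one pays for a level to be nearly empty.

**Lemma 11** *For $r\ge1$, $s<1$ and real $t$, let*

$$m=\sum_jf_r(\lambda_j)e^{s(\lambda_j-t)}=e^{-st}(1-s)^{-r}\,\Phi_r((1-s)n).\tag{5}$$

*Then*

$$\tilde{\mathbb P}\{K_{n,r}\ge1,\ s(nM_{n,r}-tK_{n,r})\ge0\}\le m\,e^{1+m-\Phi_r}.$$

**Proof** Put $u_j=f_r(\lambda_j)$ and $v_j=u_je^{s(\lambda_j-t)}$. The indicator of the event is at most $K_{n,r}\exp(s(nM_{n,r}-tK_{n,r}))$. By independence, this has expectation

$$\sum_jv_j\prod_{i\ne j}(1-u_i+v_i)\le m\,e^{1-\Phi_r+m}.\qquad■$$

### A.3. Random Relabeling

**Lemma 12** *Take finitely many disjoint finite blocks of symbols, with union $S$. Let $\mathbf C$ be the vector of counts on $S$, and let $\Pi$ list the multiset of counts in each block. Let $\sigma$ permute each block uniformly at random, independently of the sample.*

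*The conditional law of $(\sigma(X_i))_{i\le n}$ given $\mathbf C$ depends only on $\Pi$. Hence an estimator applied to this relabeled sample is a randomized function of $\Pi$. If $\mathbf C$ is replaced by independent Poisson counts, the probability of any event concerning $\mathbf C$ and this function's output changes by at most $\mathbb P(S)$.*

**Proof** Given $\mathbf C$, the relabeled counts in each block are a uniform rearrangement of its multiset. The counts outside $S$ are multinomial, with a total determined by $\Pi$. The order of the sample is uniform given the counts. This proves the first claim.

Extend the randomized function arbitrarily to totals above $n$, and apply Lemma 10(ii). ■

The relabeled sample has law $\mathbb P_\sigma$ and the same rare probabilities as the original sample. To prove that an error is unavoidable, it therefore suffices to bound the probability of that error from below for this random $\sigma$.

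## Appendix B. Proofs

### B.1. Proofs of Section 2

**Proof [Theorem 3]** Fix $0<\delta\le1/2$ and let $d=\pm\delta$. Apply Lemma 11 with $t=r(1+d)$ and $s=d/(1+d)$. Then

$$m=e^{-r\psi(d)}\,\Phi_r\Big(\frac n{1+d}\Big)\le e^{-r\delta^2/3}\sum_j\min(1,2np_j/r).$$

For $r\ge r_1:=18\delta^{-2}\log n$, this gives $m\le2n^{-5}$, and the probability in Lemma 11 is $O(n^{-5})$.

For $r\le r_1$, Karamata's theorem $\int_0^x\nu\sim x\nu(x)/(1-\alpha)$ gives $m\le Ae^{-r\delta^2/3}\nu(r/n)$. For any fixed $\eta>0$ and large $n$, regular variation places at least $a_\eta\nu(r/n)$ means in $[r,r(1+\eta)]$. By (3),

$$\Phi_r\ge a_\eta\,\nu(r/n)\,(e\sqrt r)^{-1}e^{-r\eta^2/2}.$$

Taking $\eta=\delta/2$ shows that $m\le\Phi_r/2$ for $r_0\le r\le r_1$, where $r_0\ge1/\delta$ is a sufficiently large constant. Taking $\eta$ much smaller shows that $\Phi_r\ge n^{\alpha/2}$ in the same range. The probability in Lemma 11 is then at most $en\exp(-n^{\alpha/2}/2)$.

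Sum over $r_0\le r\le n$, and use Lemma 10(i) and the Borel-Cantelli lemma. Almost surely, for all large $n$, every occupied level $r\ge r_0$ satisfies

$$\left|\frac{nM_{n,r}}{rK_{n,r}}-1\right|<\delta,\qquad1-\delta\le\frac{nD_{n,r}}{rK_{n,r}}\le1.$$

For each of the finitely many $r<r_0$, Proposition 9 of Ohannessian and Dahleh (2012) gives $D_{n,r}/M_{n,r}\to1$ almost surely. Now let $\delta\downarrow0$. ■

**Proof [Theorem 4]** *Construction.* Start from the weights $q_j=(c/j)^{1/\alpha}$, omitting enough initial terms that their sum is at most $1/4$. For $k=100,101,\dots$ in turn, choose a large $n=n_k$ and put

$$\eta=1/k,\qquad t=\lceil\alpha k^2\log n\rceil,\qquad x_k=t/n,\qquad\lambda^\pm=t(1\pm\eta).$$

Delete the weights in $[x_k(1-2\eta),x_k(1+2\eta)]$. For each sign, insert $\lceil1/f_t(\lambda^\pm)\rceil$ symbols of weight $\lambda^\pm/n$. We call these the plus and minus symbols. Since $\psi(\pm\eta)\le0.6\eta^2$, there are at most $n^{0.7\alpha}$ of each for large $n$.

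Take $n_k$ so large that the following hold:

- $\delta_n\le\eta/2$, and the mass inserted at this stage is at most $2^{-k}$;
- the deleted interval lies below $1/4$ and below all earlier ones;
- all insertions so far, together with all earlier deletions, number at most $\eta cx_k^{-\alpha}$.

After all stages, add one symbol carrying the remaining mass, which exceeds $1/2$. Stage $k$ deletes $O(\eta x_k^{-\alpha})$ weights. Hence $\nu(x)\sim cx^{-\alpha}$, and $\nu(x)\le2cx^{-\alpha}+1$ for all $x$.

Below, $o(1)$ refers to $n\to\infty$ with $k$ fixed. These terms depend on later stages only through the last bound on $\nu$. We may therefore also take $n_k$ large enough that each is at most $1/k$.

*Other symbols stay away.* Let $t\le r\le t+k$. Since $\psi(\pm2\eta)\ge1.9\eta^2$, unimodality and (3) give

$$f_r(\lambda)\le\min(1,\lambda)\,n^{-1.8\alpha}\qquad\text{whenever }|\lambda-t|\ge2\eta t.$$

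Also $\sum_j\min(1,\lambda_j)=O(n^\alpha)$. By Lemma 10(iii), with probability $1-o(1)$ these levels hold only symbols inserted at stage $k$.

*The signs cannot be guessed.* Apply Lemma 12 with those symbols as a single block. In the Poisson model, consider the numbers of plus and minus symbols at the levels $t+i$, $0\le i\le k$. They converge jointly to independent Poisson variables with means $(1\pm\eta)^i\in[1/3,3]$.

Call a pair of levels $(t+2i,t+2i+1)$ *mixed* if each holds exactly one symbol of the block and the two have opposite signs. The number $Z$ of mixed pairs converges to a sum of $\lfloor(k+1)/2\rfloor$ independent Bernoulli variables, whose means exceed an absolute positive constant.

Condition on the set of mixed pairs, on the two symbols in each, and on all other counts in the block. This determines $\Pi$. The orientations of the mixed pairs are conditionally independent, each with odds $\lambda^+/\lambda^-\le2$.

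Say that the estimator guesses plus at level $r$ if $n\hat M_{n,r}\ge t$, and minus otherwise. It guesses correctly in all mixed pairs with probability at most $\mathbf E[(2/3)^Z]\le e^{-ak}+o(1)$, with $a$ absolute. A wrong guess at a level holding a single symbol gives relative error at least $\eta/(1+\eta)\ge\delta_n$. Letting $k\to\infty$ completes the proof. ■

### B.2. Proofs of Section 4

Fix $\mathbb P\in\mathcal P(\alpha,c,\beta,b)$. For real $r\in[1,n]$, put

$$\mu_r=\alpha cn^\alpha\frac{\Gamma(r-\alpha)}{\Gamma(r+1)},\qquad h_r=\sqrt r\,w(r/n).$$

Then $\mu_r\asymp n^\alpha r^{-1-\alpha}$, and $\mu_r\sim\alpha cn^\alpha r^{-1-\alpha}$ as $r\to\infty$. The definitions in Section 3 give, in both cases,

$$R=e^{(2\beta/\alpha+o(1))\Lambda}\le\sqrt n,\qquad R\mu_R=e^{(1+o(1))\Lambda},\qquad\mu_R\ge a\Lambda,\qquad h_r\le A\sqrt\Lambda\,(r/R)^{1/2+\beta}.\tag{6}$$

For $r=vR$, uniformly in $\log^{-2}n\le v\le V$ with $V$ fixed, they also give

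$$\begin{aligned}&\text{smooth case:}&&\mu_r\sim v^{-1-\alpha}\Lambda,\qquad h_r^2\sim cv^{1+\alpha};\\&\text{rough case:}&&\mu_r=e^{(1-2\beta/\alpha+o(1))\Lambda},\qquad\tfrac12(bh_r/\alpha)^2=v^{1+2\beta}(1-2\beta/\alpha)\Lambda.\end{aligned}\tag{7}$$

Let $Y_r$ take the value $(\lambda_j-r+\alpha)/\sqrt r$ with probability $f_r(\lambda_j)/\Phi_r$.

**Lemma 13** *The following hold uniformly over integers $1\le r\le n^{2/3}$.*

*(i) $|\Phi_r-\mu_r|\le A\mu_rh_r$, and $\Phi_r(n')\le A\mu_r(1+h_r)$ for $n/2\le n'\le2n$.*

*(ii) If $h_r$ is below a small enough constant, then $\Phi_r\ge\mu_r/2$, $|\mathbf EY_r|\le Ah_r$ and $\mathbf Ee^{|Y_r|/2}\le A$.*

*(iii) If $b=0$ and $r\asymp R$, then $\Phi_r\sim\mu_r$.*

**Proof** Let $N(\lambda)=\nu(\lambda/n)$ and $J(\lambda)=c(n/\lambda)^\alpha$. Set $w(x)=1$ for $x>1$. Then $|\zeta|\le Aw$ everywhere, and $w(xy)\le Aw(x)\max(1,y^\beta)$ for $x\le1$. Hence

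$$|N(\lambda)-J(\lambda)|\le A\mu_rh_r\sqrt r\,\big(1+(r/\lambda)^\alpha\big).\tag{8}$$

Take $F=f_r$ or $F(\lambda)=(\lambda-r+\alpha)f_r(\lambda)$. In both cases $\sum_jF(\lambda_j)=\int_0^\infty F'N$. Integration by parts shows that $\int_0^\infty F'J$ equals $\mu_r$ in the first case and $0$ in the second. The two derivatives are

$$f_{r-1}(\lambda)\frac{r-\lambda}r\qquad\text{and}\qquad f_{r-1}(\lambda)\frac{\lambda+(\lambda-r+\alpha)(r-\lambda)}r.$$

Now $f_{r-1}$ is the Gamma$(r)$ density, and $(r/\lambda)^\alpha f_{r-1}(\lambda)$ is a bounded multiple of the Gamma$(r-\alpha)$ density. Under both laws $\mathbf E(\lambda-r)^2\le2r$. Thus $\int|F'|(1+(r/\lambda)^\alpha)\,d\lambda$ is at most $A/\sqrt r$ in the first case and $A$ in the second. By (8),

$$|\Phi_r-\mu_r|\le A\mu_rh_r,\qquad\Phi_r\,|\mathbf EY_r|\le A\mu_rh_r.$$

Replacing $n$ by $n'$ changes $\mu_r$ and $h_r$ by bounded factors, so (i) follows. The first two claims of (ii) also follow. For the third, use (5) with $t=r-\alpha$ and $s=\pm1/(2\sqrt r)$, for which $e^{-st}(1-s)^{-r}\le A$.

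For (iii), the constant in (8) may be replaced by $o(1)$ on $\lambda\le2r$. The range $\lambda>2r$ has exponentially small Gamma weight, and $h_r=O(1)$. ■

**Lemma 14** *For fixed $V$, uniformly in $R/\log^2n\le r\le VR$,*

$$\Phi_r\ge(1-o(1))\,\mu_r\,T(H_r),\qquad\text{where }H_r=(b+o(1))h_r/\alpha.$$

**Proof** Apply Definition 5 at the two points $r\pm u\sqrt r$, and use $J(r)w(r/n)\sim\mu_r\sqrt r\,h_r/\alpha$. Uniformly in $0\le u\le\log n$, this gives

$$\#\{j:|\lambda_j-r|\le u\sqrt r\}\ge(2-o(1))\,\mu_r\sqrt r\,(u-H_r)_+.$$

Since $\varphi(y)=\int_{|y|}^\infty u\varphi(u)\,du$, estimate (4) yields

$$\Phi_r\ge(2-o(1))\,\mu_r\int_{H_r}^{\log n}u\varphi(u)(u-H_r)\,du.$$

The integral taken to infinity equals $T(H_r)/2$. The omitted part is negligible because $H_r=O(\sqrt{\log n})$. ■

**Proof [Theorem 6]** Put $\delta=(1+\epsilon)\rho_n$. We first show that, with probability tending to one,

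$$\left|\frac{nM_{n,r}}{(r-\alpha)K_{n,r}}-1\right|<\delta\quad\text{at every occupied level }r\ge1.\tag{9}$$

Apply Lemma 11 with $t=(r-\alpha)(1\pm\delta)$ and $s$ of the same sign. Write $P_r$ for either of the two probabilities, and put $z=\delta\sqrt r$ and $v=r/R$.

For $z\ge1$ we take $s=\pm\delta$. Then $-st-r\log(1-s)=-z^2/2+O(\delta z^2+\delta)$. By Lemma 13(i), uniformly for such $r\le n^{2/3}$,

$$m\le A\mu_r(1+h_r)\,e^{-(1-o(1))z^2/2}.\tag{10}$$

We split the levels into four ranges, using a large constant $z_0$ and a constant $v_0<1$. Both are chosen in the second range.

*Range 1: $z\le z_0$.* Here $v=O(1/\log n)$, so (6) gives $h_r/z\le Av^\beta\to0$ uniformly. Take instead $s=\pm\eta\delta$, where $\eta\le1/(4z_0)$ is a small constant. Lemma 13(ii) and Taylor's formula give

$$\frac m{\Phi_r}=e^{-\eta(r-\alpha)\delta^2}\,\mathbf Ee^{\pm\eta zY_r}\le\exp\big(-\eta(1-\alpha)z^2+A\eta zh_r+A\eta^2z^2\big)\le1-az^2.$$

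Moreover $\Phi_rz^2\ge a\,r\mu_r\delta^2\ge aR\mu_R\delta^2\ge a\Lambda^2$. Hence $P_r\le en\exp(-a\Lambda^2)$.

*Range 2: $z>z_0$ and $v\le v_0$.* Here $v\ge a/\log n$, so Lemma 14 applies. It suffices to show that $m\le\Phi_r/2$ and $\Phi_r\ge6\log n$, since then $P_r\le en^{-2}$.

In the smooth case, $h_r$ is bounded for $v\le1$, so $\Phi_r\ge a\mu_r$. The first inequality follows from (10) for large $z_0$. The second follows from (7) for small $v_0$.

In the rough case take $v_0=1/(1+\epsilon)$. By (7) and $z^2/2\ge v\Lambda$,

$$H_r^2/2\le(1-2\beta/\alpha+o(1))\,v\Lambda\le(1-2\beta/\alpha+o(1))\,z^2/2.$$

Using $T(H)\ge ae^{-H^2/2}/(1+H)$, we obtain

$$\frac m{\Phi_r}\le A(1+z)^2e^{-(\beta/\alpha-o(1))z^2},\qquad\Phi_r\ge e^{((1-2\beta/\alpha)(1-v_0)-o(1))\Lambda}.$$

Both required inequalities hold for large $z_0$ and $n$.

*Range 3: $v>v_0$ and $r\le n^{2/3}$.* We have $z^2/2=(1+\epsilon)^2\kappa v\Lambda$ and $1+h_r\le A\sqrt\Lambda(1+v)$. For large $n$, (10) therefore gives

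$$m\le\mu_re^{-(1+2\epsilon)\kappa v\Lambda}\le1.$$

The last inequality holds in the smooth case because $\mu_r=O(\Lambda)$. It holds in the rough case because $\mu_r\le e^\Lambda$ and $(1+2\epsilon)v_0>1$. Thus

$$P_r\le e^2\mu_r\exp\big(-(1+2\epsilon)\kappa v\Lambda-\Phi_r\big)\le e^2\mu_re^{-(1+a)\Lambda}.$$

The second step is immediate in the rough case, and in the smooth case when $v\ge1/\kappa$. For the remaining $v$, Lemma 14 and (7) give $\Phi_r\ge(g(v)-o(1))\Lambda$, while $\kappa v+g(v)\ge1$ by the definition of $\kappa$.

Since $\sum_{r>v_0R}\mu_r\le AR\mu_R=e^{(1+o(1))\Lambda}$, the $P_r$ in this range sum to $o(1)$.

*Range 4: $n^{2/3}<r\le n$.* Here $z^2\ge n^{1/6}$, and (5) gives $m\le2ne^{-z^2/3}$. The $P_r$ in this range sum to $o(n^{-1})$.

Lemma 10(iii) for the first three ranges and Lemma 10(i) for the last now prove (9).

*The discount and the missing mass.* In the Poisson model, $K_{n,1}$ and $nM_{n,0}$ both have mean

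$$\Phi_1=\alpha c\,\Gamma(1-\alpha)n^\alpha(1+O(w(1/n))).$$

By (8) with $r=1$, $K_n$ has mean

$$\int_0^\infty e^{-\lambda}N(\lambda)\,d\lambda=c\,\Gamma(1-\alpha)n^\alpha(1+O(w(1/n))).$$

The variances of $K_{n,1}$ and $K_n$ are at most their means, and that of $nM_{n,0}$ is at most $2\Phi_2=O(n^\alpha)$. Since $n^{-\alpha/2}\le w(1/n)=o(\rho_n)$, both $\hat\alpha-\alpha$ and $D_{n,0}/M_{n,0}-1$ are $o(\rho_n)$ in probability. This transfers to fixed $n$ by Lemma 10(iii).

Finally, $|(r-\hat\alpha)/(r-\alpha)-1|\le|\hat\alpha-\alpha|/(1-\alpha)$ for all $r\ge1$. With (9), this gives $L_n(D)\le(1+2\epsilon)\rho_n$ with probability tending to one. As $\epsilon$ is arbitrary, the theorem follows. ■

For the lower bound, associate with a real *center* $t$ a window of means and a narrower set of levels:

$$W_t=\{\lambda:|\lambda-t|\le\sqrt t\log n\},\qquad I_t=\{r\in\mathbb N:|r-t|\le\sqrt t/\log n\}.$$

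**Lemma 15** *Fix $v>0$, $\gamma\ge0$ and $\epsilon>0$ with $\gamma+\epsilon<\beta/\alpha$. Put*

$$z=\sqrt{2(1-\gamma-\epsilon)\Lambda},\qquad Q=\lceil\mu_R\sqrt R\,\rceil.$$

*Suppose that for each large $n$ there are at least $\sqrt R\,n^{-o(1)}$ centers with disjoint windows such that, uniformly over these centers, $t\sim vR$ and:*

*(H1) $\Phi_r\le(\gamma+o(1))\Lambda$ for all $r\in I_t$;*

*(H2) every subinterval of $W_t$ that contains no mean has length $O(\sqrt t)$;*

*(H3) for each sign, at least $Q$ means satisfy $z\le\pm(\lambda_j-t)/\sqrt t\le z+\log^{1/4}n$.*

*Then $(1-\epsilon)z/\sqrt{vR}$ is unavoidable for $\mathbb P$.*

**Proof** Let the block of $t$ consist of the symbols with means in $W_t$. By (4) and Lemma 10(i), with probability $1-o(1)$ no level in any $I_t$ holds a symbol from outside the block of $t$. The total probability of the blocks tends to zero. By Lemma 12, we may therefore work in the Poisson model, with an estimator that is a randomized function of the block multisets $(\Pi_t)$.

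*Step 1: reduction to an overlap.* In the block of $t$, choose sets $S^-$ and $S^+$ of $Q$ symbols each, as in (H3), and match them in pairs. For $r\in I_t$ and $j\in S^-\cup S^+$, let $E(r,j)$ be the event that

- $j$ is the only symbol of the block with count $r$, and
- no other symbol of $S^-\cup S^+$ has its count in $I_t$.

Within a block, these events are pairwise disjoint.

Say that the estimator guesses plus at $r\in I_t$ if $n\hat M_{n,r}\ge t$, and minus otherwise. It *errs* in the block if some $E(r,j)$ occurs with $j$ on the side opposite to its guess at $r$. If no outside symbol is at that level, then $nM_{n,r}=\lambda_j$, and the relative error is at least

$$z\sqrt t/\lambda_j=(1-o(1))\,z/\sqrt{vR}.$$

Given all the multisets and the estimator's output, the blocks are independent. By disjointness, the conditional probability of erring in the block of $t$ is at least

$$\xi_t=\sum_{r\in I_t}\ \sum_{\text{pairs }(j,j')}\min\big\{\tilde{\mathbb P}(E(r,j)\mid\Pi_t),\ \tilde{\mathbb P}(E(r,j')\mid\Pi_t)\big\}.$$

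The $\xi_t$ are independent and lie in $[0,1]$. The probability of erring in no block is therefore at most $\exp(-\sum_t\mathbf E\xi_t)$. It remains to show that $\sum_t\mathbf E\xi_t\to\infty$.

*Step 2: shifting by one position.* Fix $t$, $r\in I_t$ and a pair $(j,j')$. Number the block so that $\lambda_1\le\dots\le\lambda_k$. Let $(y_i)_{i<k}$ be this list with $\lambda_j$ removed, and let $(y_i')_{i<k}$ be the list with $\lambda_{j'}$ removed. Then $y_i,y_i'\in\{\lambda_i,\lambda_{i+1}\}$. Let $U$, $U'$ and $U''$ be the product Poisson laws with means $y_i$, $y_i'$ and $\sqrt{y_iy_i'}$.

Put $F_i=I_t$ if $i$ or $i+1$ belongs to $S^-\cup S^+$, and $F_i=\{r\}$ otherwise. Let $\mathcal C$ be the set of count vectors $\mathbf c=(c_i)_{i<k}$ with $c_i\notin F_i$ for all $i$.

Inserting the count $r$ into $\mathbf c\in\mathcal C$ at position $j$ gives an outcome in $E(r,j)$, of probability $f_r(\lambda_j)U(\mathbf c)$. Inserting it at position $j'$ gives an outcome in $E(r,j')$, of probability $f_r(\lambda_{j'})U'(\mathbf c)$. Both maps are injective, and the two outcomes have the same multiset. Hence the term of $\xi_t$ indexed by $r$ and $(j,j')$ has expectation at least

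$$\min\{f_r(\lambda_j),f_r(\lambda_{j'})\}\sum_{\mathbf c\in\mathcal C}\min\{U(\mathbf c),U'(\mathbf c)\}.\tag{11}$$

By (4), the first factor is at least $R^{-1/2}e^{-z^2/2}n^{-o(1)}$.

*Step 3: the size of the overlap.* We claim that

$$U(\mathcal C),\ U'(\mathcal C)\text{ and }U''(\mathcal C)\text{ all equal }e^{-\Phi_r+o(1)}.\tag{12}$$

Consider any means $u_i\in[\lambda_i,\lambda_{i+1}]$. The total variation of the function $f_r$ is $2f_r(r)=o(1)$. With (4), this gives $\sum_if_r(u_i)=\Phi_r+o(1)$.

At most $4Q$ positions have $F_i=I_t$. By (H2), their means $u_i$ are at distance $(1+o(1))z\sqrt t$ from $I_t$. By (4) and (6), their probabilities of a count in $I_t$ sum to at most

$$4Qe^{-(1-o(1))z^2/2}=e^{(\gamma+\epsilon-\beta/\alpha+o(1))\Lambda}\le n^{-a}.$$

Thus the probabilities of the events $\{c_i\in F_i\}$ are each at most $n^{-a}$, and they sum to $\Phi_r+o(1)=O(\log n)$. Taking the product of their complements proves (12).

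The lists $y$ and $y'$ differ only between positions $j$ and $j'$. By (H2),

$$\sum_i\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2\le\frac At\,\max_i(\lambda_{i+1}-\lambda_i)\,|\lambda_{j'}-\lambda_j|=O(\sqrt{\log n}).$$

Also $\sqrt{UU'}=\exp\big(-\frac12\sum_i(\sqrt{y_i}-\sqrt{y_i'})^2\big)\,U''$. The Cauchy-Schwarz inequality, (12) and (H1) now give

$$\sum_{\mathcal C}\min\{U,U'\}\ge\frac{\big(\sum_{\mathcal C}\sqrt{UU'}\big)^2}{U(\mathcal C)+U'(\mathcal C)}\ge e^{-\gamma\Lambda}n^{-o(1)}.$$

*Step 4: summation.* Sum (11) over the centers, the $\sqrt R\,n^{-o(1)}$ levels of each $I_t$, and the $Q$ pairs. By (6),

$$\sum_t\mathbf E\xi_t\ge R\mu_R\,e^{-z^2/2-\gamma\Lambda}n^{-o(1)}=e^{(\epsilon-o(1))\Lambda}\to\infty.\qquad■$$

**Proof [Theorem 7]** In the smooth case, let $v_*$ maximize $(1-g(v))/v$. The first-order condition and the monotonicity of $T$ give

$$1-g(v_*)=-v_*g'(v_*)\ge(1+\alpha)g(v_*).$$

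Hence $g(v_*)\le1/(2+\alpha)<1/2=\beta/\alpha$. So $(v,\gamma)=(v_*,g(v_*))$ is allowed in Lemma 15. With this choice, the ratio of the lemma's bound to $\rho_n$ is a constant that tends to one as $\epsilon\downarrow0$.

*Parts (ii) and (iii).* For fixed $v$, take centers in $[vR,\,vR(1+1/\log n)]$, spaced $3\sqrt{vR}\log n$ apart. By (8) and $h_t=O(1)$, a subinterval of $W_t$ of length $u\sqrt t$ contains

$$\mu_t\sqrt t\,\big((1+o(1))u+O(1)\big)$$

means. This gives (H2) and (H3).

If $b=0$, Lemma 13(iii) and (7) give (H1) with $(v,\gamma)=(v_*,g(v_*))$, which proves (ii). For general $b$, Lemma 13(i) and (7) give (H1) with $\gamma=1/4$ once $v$ is large, which proves (iii).

*Part (i): construction.* Suppose that $b>0$. Start from $q_j=(c/j)^{1/\alpha}$. Choose a small $x_1>0$ and define

$$\Delta_k=x_kw(x_k)\log^2(1/x_k),\qquad x_{k+1}=x_k-\Delta_k,\qquad d_k=\frac b\alpha x_kw(x_k),\qquad\ell_k=\lceil\log(1/x_k)\rceil.$$

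Then $x_k\downarrow0$, and the cells $[x_k-\Delta_k/3,\,x_k+\Delta_k/3]$ are disjoint.

In cell $k$, mark the weight nearest to each of the points $x_k+id_k/\ell_k$, $|i|\le\ell_k$. Leave the marked weights in place. Move every other weight in the cell a distance $d_k$ away from $x_k$, breaking ties to the right. To normalize, delete finitely many of the largest weights and add one symbol that carries the remaining mass.

Each weight has moved by a relative amount at most $(b/\alpha+o(1))w(q_j)$. Therefore

$$|\nu(x)-cx^{-\alpha}|\le(b+o(1))\,cx^{-\alpha}w(x)+O(1),$$

and the distribution belongs to $\mathcal P(\alpha,c,\beta,b)$. It does not depend on $n$ or $\epsilon$. When $b=0$, the same normalization of the unmoved weights gives a member of the class, and (ii) applies.

*Part (i): verification.* In the smooth case, take $(v,\gamma)=(v_*,g(v_*))$ and a small $\epsilon$. In the rough case, take $\gamma=0$, $\epsilon<\beta/\alpha$, and $v>1$ so close to one that

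$$v^{1+2\beta}(1-2\beta/\alpha)<1-\epsilon.$$

Use as centers the points $t=nx_k$ in $[vR,\,vR(1+1/\log n)]$. Their spacing lies between $a\sqrt R\log^2n$ and $A\sqrt R\log^3n$. So there are $\sqrt R\,n^{-o(1)}$ of them, and each $W_t$ lies well inside its own rescaled cell.

Near $t$, the original means $nq_j$ have spacing $(1+o(1))/\mu_t$. Apart from $O(\log n)$ marked ones, they have been moved away from $t$ by $H\sqrt t$, where $H=bh_t/\alpha$. By (7) and the choice of $v$, we have $H<z$ for large $n$. Each interval in (H3) therefore contains $(1+o(1))\mu_t\sqrt t\log^{1/4}n\ge Q$ means.

The marked means are spread across the gap that was opened. An interval in $W_t$ without means thus has length at most $H\sqrt t/\ell_k+O(\ell_k/\mu_t)=O(\sqrt t)$, which is (H2).

Let $r\in I_t$. The marked means and the means outside $W_t$ contribute $o(1)$ to $\Phi_r$. All other means are at least $(H-o(1))\sqrt r$ away from $r$. Comparing their contribution with an integral by (4) gives

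$$\Phi_r\le(1+o(1))\,\mu_t\,T(H-o(1))+o(1).$$

By (7), the right side is $(g(v_*)+o(1))\Lambda$ in the smooth case. In the rough case it is at most

$$\exp\big(((1-2\beta/\alpha)(1-v^{1+2\beta})+o(1))\Lambda\big)+o(1)=o(1).$$

Thus (H1) holds in both cases. Apply Lemma 15 and let $\epsilon\downarrow0$. In the rough case, also let $v\downarrow1$. ■

### B.3. Proofs of Section 5

**Proof [Corollary 8]** The hypothesis says that $\mathbb P\in\mathcal P(\alpha,c,\alpha/2,0)$. Here $g(v)=v^{-1-\alpha}$, so

$$v_*=(2+\alpha)^{1/(1+\alpha)},\qquad\kappa=\frac{1+\alpha}{(2+\alpha)\,v_*}.$$

Substituting in (2) gives the stated $\rho_n$. Theorems 6 and 7(ii) then give both conclusions, since $D$ ignores labels.

A Zipf law has $\nu(x)=cx^{-\alpha}+O(1)$. Under $\mathrm{PD}(\alpha,0)$, the frequencies are proportional to $\Gamma_j^{-1/\alpha}$, where the $\Gamma_j$ are the arrival times of a unit Poisson process. Moreover, $\mathrm{PD}(\alpha,\theta)$ is absolutely continuous with respect to $\mathrm{PD}(\alpha,0)$. Both facts are in Pitman and Yor (1997).

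So $\nu(x)$ is the number of arrivals up to time $cx^{-\alpha}$, for a random $c$. By the law of the iterated logarithm, the remainder is almost surely $O\big(\sqrt{x^{-\alpha}\log\log(1/x)}\big)$. ■

**Proof [Proposition 9]** Let $r=\lfloor n^{\alpha/(3+\alpha)}\rfloor$. We show that both candidate estimates fail at this level. By Lemma 10(iii), we may work in the Poisson model.

We have $\mu_r\asymp r^2$ and $h_r=O(\sqrt{\log n}/r)$. By Lemma 13(i), $\Phi_r\sim\Phi_{r+1}\sim\mu_r$, and so $K_{n,r}/\mu_r\to1$ in probability.

By Lemma 13(ii), the variable $Z=nM_{n,r}-(r-\alpha)K_{n,r}$ has mean $\sqrt r\,\Phi_r\mathbf EY_r=O(r^{3/2}\sqrt{\log n})$ and variance at most $r\Phi_r\mathbf EY_r^2=O(r^3)$. Hence $Z/r^2\to0$ in probability. It follows that $nM_{n,r}/K_{n,r}=r-\alpha+o(1)$ in probability, and the empirical estimate has relative error $(\alpha+o(1))/r$.

For Good-Turing, write

$$n(G_{n,r}-M_{n,r})=\big[(r+1)K_{n,r+1}-(r-\alpha)K_{n,r}\big]-Z.$$

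The bracket is a sum over symbols of independent terms bounded by $r+1$. Since $f_r(r)\to0$, its variance is $(2+o(1))r^2\mu_r\asymp r^4$. By Lindeberg's theorem, it falls in any given interval of length $o(r^2)$ with probability tending to zero.

Since $nM_{n,r}$ is of order $r^3$ in probability, the relative error of $G_{n,r}$ is at least $\eta_n/r$ with probability tending to one. ■
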